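\documentclass[11pt]{article}
\usepackage{fullpage,microtype}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs x}\newcommand{\by}{\bs y}\newcommand{\bz}{\bs z}
\newcommand{\bu}{\bs u}\newcommand{\bv}{\bs v}\newcommand{\bw}{\bs w}
\newcommand{\br}{\bs r}\newcommand{\bg}{\bs g}\newcommand{\bo}{\bs o}
\newcommand{\bA}{\bs A}\newcommand{\bB}{\bs B}\newcommand{\bD}{\bs D}
\newcommand{\bE}{\bs E}\newcommand{\bI}{\bs I}\newcommand{\bM}{\bs M}
\newcommand{\bP}{\bs P}\newcommand{\bR}{\bs R}\newcommand{\bS}{\bs S}
\newcommand{\bU}{\bs U}\newcommand{\bW}{\bs W}
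\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Minimum Width of Fully Connected Binarized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fully connected binarized neural networks (FC-BNNs) are universal approximators, although none of their neurons can give weight zero to an input. We study how wide such a network has to be when its depth is unrestricted. For $d$ inputs and error $\eps$ we show: (1) Lipschitz functions of $k$ of the real inputs have minimum width $\Theta(d\sqrt k/\eps)$, whereas $O(k^{3/2}/\eps)$ suffices once zero weights are allowed; (2) for every real linear layer of rank $r$ and small $\eps$, the minimum width is given by the Kolmogorov widths of the columns of its weight matrix, up to a factor $O(\sqrt{\log 2r})$; (3) for inputs with $q$ levels, width $O(qd\log^{3/2}d)$ gives exact universality, and this order is optimal for first layers that remain injective when the input grid is shifted. The lower bounds come from a new plank theorem for multiple coverings, in which the costs of different scales add up.
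\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural networks (NNs) owe much of their accuracy to their size, which makes them expensive to store and to evaluate. Binarized NNs (BNNs) lower this cost by restricting weights and activations to $\{\pm1\}$~\cite{hubara}. The saving is only useful if the network does not have to grow too much in return. The input layer is a particular concern, and it is often left in full precision~\cite{xnor}.

Yayla, G\"unzel, Ramosaj and Chen~\cite{yayla} asked for the minimal layer sizes under which fully connected BNNs (FC-BNNs) have the universal approximation (UA) property. They settled the number of hidden layers: one suffices for binary inputs, and two are necessary and sufficient for real inputs. Their results do not say how many neurons a layer must have.

Full connectivity matters for this second question. Inside the network, a zero weight can be imitated by sending two copies of a signal with opposite signs. The first layer receives only one copy of each input, so all its neurons react to irrelevant inputs as strongly as to relevant ones. The irrelevant part can only be cancelled after the activations have been binarized. We quantify the width that this costs.

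\textbf{Our contributions} are the following bounds for FC-BNNs of unrestricted depth with $d$ inputs. All implied constants are absolute.
\begin{itemize}
\item Let $\bA$ be any real weight matrix of rank $r$, and let $\kappa_n$ measure how well a subspace of dimension less than $n$ can fit all its columns. In Sections~\ref{sec:upper} and~\ref{sec:lower}, we show that for small $\eps$ the minimum width for approximating $\bx\mapsto\bA\bx$ on $[-1,1]^d$ is
\[
\frac d\eps\sum_{i\ge0}2^i\kappa_{4^i},
\]
up to a factor $O(\sqrt{\log 2r})$. The factor is constant if the nonzero terms grow or decay geometrically. The main tool for the lower bound is a multiscale plank theorem, Theorem~\ref{thm:plank}.

\item In Section~\ref{sec:lip}, we prove that the minimum width for UA of $1$-Lipschitz functions of $k$ of the inputs is $\Theta(d\sqrt k/\eps)$. This is sharp in all three parameters. Ternary networks need only $O(k^{3/2}/\eps)$, so the missing zero weight costs a factor $\Omega(d/k)$ that no depth can recover.

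\item For inputs with $q$ levels, we show in Section~\ref{sec:digital} that the minimum width for exact universality lies between $\Omega(qd)$ and $O(qd\log^{3/2}d)$. Our first layer is injective on every shift of the input grid. Among layers with this property, the optimal size is exactly $\Theta(qd\log^{3/2}d)$.
\end{itemize}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:model} sets up the model, and Section~\ref{sec:conclusion} lists the remaining gaps.

\section{Related Work}
\label{sec:related}

The minimum width for UA is well understood for real weights and ReLU activations. It equals $d+1$ for continuous scalar functions~\cite{hanin}, and $\max\{d+1,k\}$ for $L^p$ approximation with $k$ outputs~\cite{park}. With binary activations the width has to grow with the resolution, as is known from memorization by threshold networks~\cite{rajput}. UA theorems and size bounds for quantized NNs are given in~\cite{ding,gunturk,spallanzani}, using sparse connections or activations that pass on real numbers. The closest work to ours is~\cite{yayla}. We adopt its model, as well as its use of parallel neurons with equally spaced thresholds, which follows~\cite{spallanzani}.

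A first layer can also be read as a system of one-bit measurements. Random sign vectors with random thresholds allow the whole input to be recovered~\cite{dirksen}. The usual lower bounds count the cells of a hyperplane arrangement~\cite{jacques,acharya}. For $k$ relevant coordinates, the number of cells that is needed does not depend on $d$, so counting cannot detect the cost of the other coordinates. On binary inputs a neuron is a Hamming ball, and an injective layer is a non-adaptive search with balls in the sense of~\cite{kim}. The best earlier bound that we know for this search is $O(d^{3/2})$, obtained with balls of a common radius, see~\cite{janson}. We obtain $O(d\log^{3/2}d)$ with varying radii. Our constructions borrow Kashin representations~\cite{kashin,lyubarskii} and the idea of discarding saturated measurements~\cite{laska}.

The plank theorems of Bang~\cite{bang} and Ball~\cite{ball} concern coverings in which every point is covered once. We need coverings of growing multiplicity at many scales. For central planks on the Euclidean sphere, the strong polarization inequality, recently proved by Mart\'inez and Ortega-Moreno~\cite{martinez}, bounds the number of planks from below by the $\ell_2$-norm of the costs of the single scales. Theorem~\ref{thm:plank} treats arbitrary planks in the cube and gives the sum of these costs, with a non-sharp constant. Its proof shares with Bang's argument the idea of maximizing a function that rewards distance from the hyperplanes.

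\section{System Model and Preliminary Results}
\label{sec:model}

\subsection{System Model and Minimum Width}

Vectors and matrices are set in bold, and $\norm{\cdot}$ is the Euclidean norm or the operator norm. Logarithms are natural. The letters $c,C$ stand for positive absolute constants that may change from line to line.

An FC-BNN $\mathcal O$ consists of one or more hidden layers and a linear output layer with real weights. Every hidden neuron is connected to all nodes of the previous layer by weights in $\{\pm1\}$. It outputs $1$ if its weighted sum exceeds a real threshold, and $-1$ otherwise. This is the model of~\cite{yayla}, with several outputs allowed. The \emph{width} is the size of the largest hidden layer. For $f:[-1,1]^d\to\Rbb^k$, let $\omega(f,\eps)$ be the least width of an FC-BNN with $\sup_{\bx}\norm{\mathcal O(\bx)-f(\bx)}\le\eps$. We write $\omega(\bA,\eps)$ if $f(\bx)=\bA\bx$.

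For a first layer with weights $\bw_1,\dots,\bw_m$ and thresholds $b_1,\dots,b_m$, we put $s_j(\bx)=\bw_j^\top\bx-b_j$ and denote the output by $\bo(\bx)\in\{\pm1\}^m$. The sets on which $\bo$ takes a given value are the \emph{cells}. A \emph{ladder} with direction $\bw$, range $\rho$ and step $\tau$ consists of the neurons with weights $\bw$ and those thresholds $-\rho+\tau,-\rho+2\tau,\dots$ that are smaller than $\rho$. It has at most $2\rho/\tau$ neurons and may be empty. If it has equal outputs at $\bx$ and $\by$, then
\begin{equation}\label{eq:ladder}
|\bw^\top\bx|,\ |\bw^\top\by|\le\rho\quad\Longrightarrow\quad|\bw^\top(\bx-\by)|\le\tau .
\end{equation}

For $\bA\in\Rbb^{k\times d}$ of rank $r\ge1$, we define
\[
\kappa_n=\min_{\dim V<n}\ \max_{1\le l\le d}\dist(\bA\bs e_l,V),\qquad a_i=2^i\kappa_{4^i},
\]
where $V$ runs over linear subspaces of $\Rbb^k$. The $\kappa_n$ are the Kolmogorov widths of the set of columns. In particular, $\kappa_1$ is the largest column norm, and $\kappa_n>0$ exactly if $n\le r$.

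\subsection{Preliminary Results}

We use four standard facts.
\begin{itemize}
\item[(F1)] There is $c_0\in(0,1]$ such that, for every $N$ and $K=3N$, a uniformly random $2N$-dimensional subspace of $\Rbb^K$ satisfies $\norm{\bz}_1\ge c_0\sqrt K\norm{\bz}$ for all its elements, with probability greater than $1/2$ (\cite{kashin}, \cite[Ch.~6]{pisier}).
\item[(F2)] A $K\times d$ matrix with independent centered entries bounded by $2$ has norm at most $C(\sqrt K+\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ \cite[Thm.~4.4.5]{vershynin}.
\item[(F3)] If $\bU$ is uniform on $SO(N)$, $N\ge3$, and $F$ is $L$-Lipschitz for the Frobenius norm, then $\Pr[|F(\bU)-\Ebb F|\ge u]\le2e^{-cNu^2/L^2}$ \cite[Thm.~5.2.7]{vershynin}.
\item[(F4)] Centered jointly Gaussian variables satisfy $\Pr[|Z_j|<\tau_j\text{ for all }j]\ge\prod_j\Pr[|Z_j|<\tau_j]$ \cite{sidak}.
\end{itemize}
The following lemma reduces upper bounds to the design of the first layer.

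\begin{lemma}\label{lem:deep}
Let $\bo$ be a first layer with $m$ neurons. For every map $F:\{\pm1\}^m\to\{\pm1\}^p$, every affine function of $F(\bo(\bx))$ is computed by an FC-BNN of width $O(m+p)$. Consequently, if the image of $f:[-1,1]^d\to\Rbb^k$ has diameter at most $\Delta$, and the image of each cell has diameter at most $\eps/2$, then
\[
\omega(f,\eps)\le Cm+Ck\log(2+\sqrt k\Delta/\eps).
\]
\end{lemma}

\begin{proof}
We include two copies of every hidden neuron. From the second layer on, the effective weights $-2,0,2$ are then available. Hence neurons can copy a bit, be constant, test for a given pattern, or compute an OR.

The network carries along the $m$ bits of $\bo(\bx)$, a constant, a flag, and $p$ result bits that start at $-1$. It spends two layers on each $\bz\in\{\pm1\}^m$. The first sets the flag to $1$ exactly if $\bo(\bx)=\bz$. The second replaces each result bit $l$ with $F_l(\bz)=1$ by its OR with the flag. At the end, the result bits equal $F(\bo(\bx))$, and the output layer applies the affine function.

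For the second claim, choose one value of $f$ in each cell and round its coordinates to a grid of step $\eps/(2\sqrt k)$. Let $F$ return the binary digits of the grid positions.
\end{proof}

\section{Arbitrary Depth, FC-BNN, Real Inputs}
\label{sec:upper}

A sum $\bw^\top\bx$ ranges over $[-d,d]$, so $n$ complete ladders of step $\tau$ need about $nd/\tau$ neurons. However, if the directions are nearly orthogonal, then at each input most of the sums are $O(d/\sqrt n)$. We therefore shorten the ladders to this range and make the layer tolerate the few that overflow. The first lemma provides the necessary redundancy, with weights that are bounded but not yet binary.

\begin{lemma}\label{lem:code}
Let $1\le n\le d$, and let $\bR$ be a matrix with $d$ columns such that
\begin{equation}\label{eq:block}
\operatorname{rank}\bR\le12n,\qquad \max_l\norm{\bR\bs e_l}\le1,\qquad\norm{\bR}\le\sqrt{d/n}.
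\end{equation}
Put $K=36n$ and $\beta=c_0^2/4$. There is $\bB\in[-1,1]^{K\times d}$ with $\norm{\bB}\le C\sqrt d$ such that, for every $\bv\in\Rbb^d$, at least $\beta K$ entries of $\bB\bv$ have modulus at least $c\norm{\bR\bv}$.
\end{lemma}

\begin{proof}
By (F1), there is an orthogonal splitting $\Rbb^K=H_1\oplus H_2\oplus H_3$ into spaces of dimension $N=12n$ such that $\norm{\bz}_1\ge c_0\sqrt K\norm{\bz}$ on both $H=H_1\oplus H_2$ and $H'=H_1\oplus H_3$. For such $\bz$, the entries of modulus below $c_0\norm{\bz}/(2\sqrt K)$ contribute at most $c_0\sqrt K\norm{\bz}/2$ to $\norm{\bz}_1$. Applying Cauchy--Schwarz to the other entries shows that
\begin{equation}\label{eq:spread}
\#\{j:|z_j|\ge\beta\norm{\bz}/\sqrt K\}\ge\beta K\qquad\text{for all }\bz\in H\cup H'.
\end{equation}
After an isometry, we may assume that the columns $\br_1,\dots,\br_d$ of $\bR$ lie in $H_1$.

\textbf{Step 1:} A Lipschitz encoding with bounded entries.
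Put $\gamma=c_0\sqrt\beta/2$. For $\br$ in the unit ball of $H_1$, let $\Phi(\br)$ be the point of least norm in
\[
\{\by\in[-1,1]^K:\bP_H\by=\gamma\sqrt K\br\},
\]
where $\bP_H$ is the orthogonal projection. The functional $\bz\mapsto\gamma\sqrt K\br^\top\bz$ has norm at most $\sqrt\beta/2$ on $(H,\norm{\cdot}_1)$. By Hahn--Banach, the set above contains a point with $\norm{\by}_\infty\le\sqrt\beta/2$. Thus $\Phi$ is well defined and odd, and it takes values in $H'$. Also $\norm{\Phi(\br)}^2\le\beta K/4$, so at most $\beta K/4$ entries equal $\pm1$.

The constraints are polyhedral, so there is a Lagrange multiplier $\bs\lambda\in H$ such that $\Phi(\br)$ arises from $\bs\lambda$ by clipping each entry to $[-1,1]$. Take a second point $\br'$ with multiplier $\bs\lambda'$, and put $\bs\delta=\Phi(\br)-\Phi(\br')$. The vectors $\bs\delta$ and $\bs\lambda-\bs\lambda'$ differ in at most $\beta K/2$ entries. Hence \eqref{eq:spread} gives $\norm{\bs\lambda-\bs\lambda'}\le C\norm{\bs\delta}$. Since clipping is monotone and $1$-Lipschitz,
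\[
\norm{\bs\delta}^2\le\bs\delta^\top(\bs\lambda-\bs\lambda')=\gamma\sqrt K(\br-\br')^\top(\bs\lambda-\bs\lambda')\le C\sqrt K\norm{\br-\br'}\norm{\bs\delta}.
\]
So $\Phi$ is $C\sqrt K$-Lipschitz.

\textbf{Step 2:} Choice of $\bB$.
Let $\bU$ be a uniformly random rotation of $H_1$, and let $\bB$ have the columns $\Phi(\bU\br_l)$. Then $\bB\bv$ lies in $H'$ and $\bP_H\bB\bv=\gamma\sqrt K\bU\bR\bv$. The claim on the entries of $\bB\bv$ follows from \eqref{eq:spread}.

Fix a unit vector $\bu\in\Rbb^K$. Each $\bu^\top\Phi(\bU\br_l)$ has mean zero, because $\Phi$ is odd. By (F3), its second moment is at most $CK/N\le C$. Hence $\Ebb\norm{\bB^\top\bu}\le C\sqrt d$. As a function of $\bU$, the norm $\norm{\bB^\top\bu}$ has Lipschitz constant at most $C\sqrt K\norm{\bR}\le C\sqrt d$. By (F3), it exceeds a sufficiently large multiple of $\sqrt d$ with probability less than $5^{-K}$. A union bound over a $\frac12$-net of the unit sphere with at most $5^K$ points yields a rotation with $\norm{\bB}\le C\sqrt d$.
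\end{proof}

\begin{lemma}\label{lem:block}
Under the assumptions of Lemma~\ref{lem:code}, for every $t>0$ there is a first layer with at most $Cd\sqrt n/t$ neurons such that $\norm{\bR(\bx-\by)}\le t$ whenever $\bx,\by\in[-1,1]^d$ lie in the same cell.
\end{lemma}

\begin{proof}
\textbf{Step 1:} Expansion of $\bB$ into sign matrices.
Round each entry of $\bB$ at random and without bias to a neighbouring point of $\{0,\pm\frac12,\pm1\}$. Write the result as the mean of four signs, listed in uniformly random order. Doing so independently for all entries gives sign matrices $\bW_1,\dots,\bW_4$, each with expectation $\bB$. By (F2) and $K\le36d$, some outcome has $\norm{\bW_h-\bB}\le C\sqrt d$ for $h=1,\dots,4$, where $C$ does not depend on $\norm{\bB}$.

The matrix $2(\bB-\frac14\sum_h\bW_h)$ again has entries in $[-1,1]$, and its norm is at most $2C\sqrt d$. Iterating, we obtain
\[
\bB=\sum_{h\ge1}\nu_h\bW_h,\qquad0\le\nu_h\le2^{-h/4},\qquad\bW_h\in\{\pm1\}^{K\times d},\qquad\norm{\bW_h}\le C\sqrt d.
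\]

\textbf{Step 2:} The ladders.
For each row of each $\bW_h$, take a ladder with range $\rho_h=Lhd/\sqrt n$ and step $2^{h/8}\tau$, where $L$ and $\tau$ are fixed below. The number of neurons is at most
\[
\sum_{h\ge1}\frac{2K\rho_h}{2^{h/8}\tau}\le\frac{CLd\sqrt n}{\tau}.
\]
Let $\bx,\by$ lie in one cell. Call $j$ \emph{bad} if, for some $h$, the $j$-th entry of $\bW_h\bx$ or $\bW_h\by$ has modulus above $\rho_h$. These vectors have norm at most $Cd$. So there are at most $\sum_hCd^2/\rho_h^2\le Cn/L^2$ bad indices, which is less than $\beta K$ for a large absolute constant $L$. For every other index, \eqref{eq:ladder} gives
\[
|(\bB(\bx-\by))_j|\le\sum_h2^{-h/8}\tau\le C\tau.
\]
One of the indices provided by Lemma~\ref{lem:code} for $\bv=\bx-\by$ is not bad. Therefore $\norm{\bR(\bx-\by)}\le C\tau$, and we choose $\tau=t/C$.
\end{proof}

An arbitrary weight matrix splits into blocks of this kind.

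\begin{theorem}\label{thm:upper}
For every $\bA\in\Rbb^{k\times d}$ of rank $r\ge1$ and every $\eps>0$,
\[
\omega(\bA,\eps)\le\frac{Cd}{\eps}\Big(\sum_ia_i^{2/3}\Big)^{3/2}+Cr\log\Big(2+\frac{d\sqrt r\kappa_1}{\eps}\Big).
\]
\end{theorem}

\begin{proof}
For each $i$ with $4^i\le r$, project the columns of $\bA$ onto the orthogonal complement of a subspace that attains $\kappa_{4^i}$. The resulting matrix has Frobenius norm at most $\kappa_{4^i}\sqrt d$. Enlarge the subspace by the top $4^i-1$ left singular vectors of this matrix. This gives a space $U_i$ of dimension at most $2(4^i-1)$ such that $(\bI-\bP_{U_i})\bA$ has column norms at most $\kappa_{4^i}$ and operator norm at most $\kappa_{4^i}\sqrt{d/4^i}$. For the first $i$ with $4^i>r$, let $U_i$ be the range of $\bA$.

Let $\bP_i$ be the projection onto $U_0+\dots+U_i$, so that $\bP_0=\bs 0$. For $4^i\le r$, put $\bA_i=(\bP_{i+1}-\bP_i)\bA$. Then $\norm{\bA\bv}^2=\sum_i\norm{\bA_i\bv}^2$, and $\bA_i/\kappa_{4^i}$ satisfies \eqref{eq:block} with $n=4^i$. By Lemma~\ref{lem:block}, at most $Cda_i/\eps_i$ neurons ensure $\norm{\bA_i(\bx-\by)}\le\eps_i$ within each cell. We take the union of these layers with
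\[
\eps_i=\frac\eps2\,a_i^{1/3}\Big(\sum_ha_h^{2/3}\Big)^{-1/2}.
\]
Then $\sum_i\eps_i^2=\eps^2/4$, and the number of neurons is bounded by the first term of the claim. Finally, apply Lemma~\ref{lem:deep} in orthonormal coordinates of the range of $\bA$, with $\Delta=2d\kappa_1$.
\end{proof}

\section{Negative Result: Arbitrary Depth, FC-BNN, Real Inputs}
\label{sec:lower}

To resolve $n$ directions around an input, a first layer needs about $n$ hyperplanes near that input. The next theorem finds inputs with few hyperplanes nearby. It assigns a budget $m_i$ to each multiplicity $4^i$, and the budgets sum to $O(m)$. We count nearby hyperplanes with the weight
\[
\varphi(u)=(1+u^2)^{-6}.
\]

\begin{theorem}[Multiscale plank theorem]\label{thm:plank}
Let $Q\subset\Rbb^d$ be an axis-parallel cube of side $2\rho$. Let $s_j(\bx)=\bw_j^\top\bx-b_j$ for $1\le j\le m$, where $\bw_j\in\Rbb^d$ and $\norm{\bw_j}_1=d$. There are positive numbers $m_0,m_1,\dots$ with $\sum_im_i\le4m$ such that, for every $i$, some $\bz\in Q$ satisfies
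\[
\sum_{j=1}^m\varphi\big(s_j(\bz)/t\big)\le C_14^i\qquad\text{for all }0<t\le\frac{\rho d\,2^i}{m_i}.
\]
Here $C_1$ is an absolute constant.
\end{theorem}

In particular, suppose that for each $i$ in some index set the planks $\{|s_j|\le t_i\}$ cover every point of $Q$ more than $64C_14^i$ times. Then $m\ge\frac14\rho d\sum_i2^i/t_i$.

\begin{proof}
By translating and scaling, we may assume $Q=[-1,1]^d$ and $\norm{\bw_j}_1=1$, with the condition $t\le2^i/m_i$. By monotonicity, it suffices to treat $t=2^i/m_i$.

\textbf{Step 1:} The budgets.
Let $\mathcal S$ be the compact convex set of positive semidefinite $d\times d$ matrices with unit diagonal. Put $G(u)=\sqrt{u/(1+u)}$ and
\[
F_i=\max_{\bS\in\mathcal S}\ \sum_jG\Big(2^i\sqrt{\bw_j^\top\bS\bw_j}\Big)\in[0,m].
\]
Fix $i$ and a maximizer $\bS$, and write $u_j=2^i(\bw_j^\top\bS\bw_j)^{1/2}$. All $u_j$ are positive. Otherwise, passing to $(1-\eta)\bS+\eta\bI$ for small $\eta$ would gain order $\eta^{1/4}$ in the vanishing terms and lose only $O(\eta)$ in the others. Define
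\[
\alpha_j=G'(u_j)=\tfrac12u_j^{-1/2}(1+u_j)^{-3/2},\qquad m_i=\sum_j\alpha_ju_j .
\]
We have $G(2u)-G(u)\ge uG'(2u)\ge uG'(u)/4$. Using $\bS$ as a candidate for $F_{i+1}$ therefore gives $F_{i+1}-F_i\ge m_i/4$. Summing over $i$ yields $\sum_im_i\le4m$.

\textbf{Step 2:} A diagonal majorant.
Put $\bM=4^i\sum_j(\alpha_j/u_j)\bw_j\bw_j^\top$. The first-order condition at $\bS$ states that $\tr(\bM\bS')\le\tr(\bM\bS)=m_i$ for all $\bS'\in\mathcal S$. Since $\bI$ is strictly feasible, semidefinite duality gives a diagonal matrix of trace $m_i$ that dominates $\bM$. Adding $(m_i/d)\bI$, we get a positive diagonal matrix $\bD\succeq\bM$ with $\tr\bD=2m_i$.

Consider any vector $\bg=2^i\sum_j\eta_j\alpha_j\bw_j$ with $|\eta_j|\le1$. By Cauchy--Schwarz, $(\bg^\top\bv)^2\le m_i\,\bv^\top\bM\bv\le m_i\,\bv^\top\bD\bv$ for all $\bv$. The choice $\bv=\bD^{-1}\bg$ gives
\begin{equation}\label{eq:grad}
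\sum_lg_l^2/D_{ll}\le m_i .
\end{equation}

\textbf{Step 3:} The point $\bz$.
The function
\[
\Psi(\bx)=2^i\sum_j\alpha_j\sqrt{t^2+s_j(\bx)^2}+\sum_lD_{ll}\log\cos\frac{\pi x_l}2
\]
tends to $-\infty$ at the boundary of $Q$, so it has an interior maximizer $\bz$. The gradient $\bg$ of the first sum at $\bz$ has the form considered in Step~2. The condition $\nabla\Psi(\bz)=0$ reads $g_l=\frac\pi2D_{ll}\tan\frac{\pi z_l}2$. Hence the Hessian of the second sum is $-\bE$, where $\bE$ is diagonal with
\[
E_{ll}=\frac{\pi^2}4D_{ll}\Big(1+\tan^2\frac{\pi z_l}2\Big)=\frac{\pi^2}4D_{ll}+\frac{g_l^2}{D_{ll}} .
\]
By \eqref{eq:grad}, $\tr\bE\le(\pi^2/2+1)m_i\le6m_i$. Put $\theta_j=(1+s_j(\bz)^2/t^2)^{-3/2}$. As $2^i/t=m_i$, the condition $\nabla^2\Psi(\bz)\preceq0$ reads $m_i\sum_j\alpha_j\theta_j\bw_j\bw_j^\top\preceq\bE$. Taking the trace against $\bS'$, we obtain
\begin{equation}\label{eq:test}
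\sum_j\alpha_j\theta_j\,\bw_j^\top\bS'\bw_j\le6\qquad\text{for all }\bS'\in\mathcal S .
\end{equation}

\textbf{Step 4:} Two choices of $\bS'$.
First take $\bS'=\bv\bv^\top$ for a sign vector $\bv$ with $\bw_j^\top\bv=1$, and then take $\bS'=\bS$. From \eqref{eq:test} we get
\[
\alpha_j\theta_j\le6\quad\text{for each }j,\qquad\qquad\sum_j\alpha_ju_j^2\theta_j\le6\cdot4^i .
\]
If $u_j\ge1$, then $\alpha_ju_j^2\ge2^{-5/2}\ge2^{-5/2}\theta_j^3$. If $u_j<1$, then $\alpha_j\ge2^{-5/2}u_j^{-1/2}$. In this case the first inequality gives $\theta_j^3\le Cu_j^{3/2}\le C\alpha_ju_j^2$. So $\theta_j^3\le C\alpha_ju_j^2$ for all $j$, and the second inequality yields
\[
\sum_j\varphi(s_j(\bz)/t)=\sum_j\theta_j^4\le C_14^i.\qedhere
\]
\end{proof}

Near such a point, the first layer passes on little information. We write $\mathsf H$ for Shannon entropy.

\begin{lemma}\label{lem:entropy}
Let $\bz$ and $t$ be as in Theorem~\ref{thm:plank} for a first layer $\bo$. Let $\bv$ be a random vector with $\Pr[|\bw_j^\top\bv|\ge ut]\le2e^{-u/4}$ for all $j$ and all $u\ge1$. Then $\mathsf H(\bo(\bz+\bv))\le C_24^i$ for an absolute constant $C_2$.
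\end{lemma}

\begin{proof}
Put $u=|s_j(\bz)|/t$. The $j$-th output differs from its value at $\bz$ with probability $p\le2e^{-u/4}$, a bound that is trivial for $u<1$. Its entropy is at most $2\sqrt p\le C\varphi(u)$. The claim follows from subadditivity of entropy.
\end{proof}

\begin{theorem}\label{thm:lower}
For every nonzero $\bA\in\Rbb^{k\times d}$ and every $\eps>0$,
\[
\omega(\bA,\eps)\ge\frac{cd}{\eps}\sum_{i\,:\,\kappa_{4^i}\ge C\eps}a_i .
\]
\end{theorem}

\begin{proof}
Take an FC-BNN with error at most $\eps$ and $m$ neurons in its first layer. Apply Theorem~\ref{thm:plank} to this layer with $Q=[-\frac12,\frac12]^d$. Let $L$ be a large absolute constant. Fix $n=4^i$ with $\kappa_n\ge4L\eps$, and put $t=L\eps/\kappa_n\le\frac14$. We show that $t>d2^i/(2m_i)$. This means $m_i>da_i/(2L\eps)$, and the theorem then follows from $\sum_im_i\le4m$.

\textbf{Step 1:} A perturbation that $\bA$ spreads out.
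We reweight the columns, as in the duality for factorization norms~\cite{mnt}. Let $\mathcal P$ be the set of symmetric matrices with $\bs0\preceq\bP\preceq\bI$ and $\tr\bP\le n/2$. For $\bP\in\mathcal P$, the eigenvectors with eigenvalue above $\frac12$ span a space $V$ of dimension less than $n$. Hence some column $\by$ of $\bA$ has $\by^\top(\bI-\bP)\by\ge\frac12\dist(\by,V)^2\ge\kappa_n^2/2$. By the minimax theorem, there is a probability vector $\bs\mu\in\Rbb^d$ such that $\bs\Gamma=\bA\operatorname{diag}(\bs\mu)\bA^\top$ satisfies
\[
\tr((\bI-\bP)\bs\Gamma)\ge\kappa_n^2/2\qquad\text{for all }\bP\in\mathcal P .
\]
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $n\bs\Gamma/\kappa_n^2$. If at most $n/2$ of them exceed $1$, then the projection onto their eigenvectors lies in $\mathcal P$, so the others sum to at least $n/2$. In all cases, therefore, $\sum_h\min\{1,\lambda_h\}\ge n/2$.

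Let $\bv$ be centered Gaussian with covariance $t^2\operatorname{diag}(\bs\mu)$. For every $\by\in\Rbb^k$,
\begin{equation}\label{eq:ball}
\begin{aligned}
\Pr[\norm{\bA\bv-\by}\le\eps]&\le e^{n/2}\,\Ebb\exp\Big(-\frac{n\norm{\bA\bv-\by}^2}{2\eps^2}\Big)\\
&\le e^{n/2}\prod_h(1+L^2\lambda_h)^{-1/2}\le e^{n/2}(1+L^2)^{-n/4}.
\end{aligned}
\end{equation}
The last step uses $1+L^2\lambda\ge(1+L^2)^{\min\{1,\lambda\}}$.

\textbf{Step 2:} The network cannot follow this perturbation.
Suppose that $t\le d2^i/(2m_i)$, and let $\bz\in Q$ be the point from Theorem~\ref{thm:plank}. Since all weights are $\pm1$, each $\bw_j^\top\bv$ is Gaussian with variance $t^2$. Lemma~\ref{lem:entropy} gives $\mathsf H(\bo(\bz+\bv))\le C_2n$. By Markov's inequality, the cells that contain $\bz+\bv$ with probability at least $e^{-2C_2n}$ have total probability at least $\frac12$. There are at most $e^{2C_2n}$ of them. Also, $\bz+\bv$ leaves $[-1,1]^d$ with probability at most $4\Ebb\norm{\bv}^2=4t^2\le\frac14$.

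The network is constant on each cell. So, with probability at least $\frac14$, the vector $\bA\bv$ lies in a fixed union of at most $e^{2C_2n}$ balls of radius $\eps$. For large $L$, this contradicts \eqref{eq:ball}.
\end{proof}

\begin{corollary}\label{cor:linear}
If $\bA$ has rank $r\ge1$ and $0<\eps\le c\kappa_r$, then
\[
\frac{cd}\eps\sum_ia_i\le\omega(\bA,\eps)\le\frac{Cd}\eps\Big(\sum_ia_i^{2/3}\Big)^{3/2}\le C\sqrt{\log2r}\;\frac d\eps\sum_ia_i .
\]
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:lower}. The logarithmic term of Theorem~\ref{thm:upper} is at most $Cr\log2d+Cr\kappa_1/\eps\le Cd(\sqrt r+\kappa_1/\eps)$. It is absorbed by the main term, since $\sum_ia_i\ge\max\{\kappa_1,\sqrt r\kappa_r/2\}$. The last inequality is H\"older's, as at most $1+\log_4r$ of the $a_i$ are nonzero.
\end{proof}

For example, a single weighted sum $\bu^\top\bx$ has minimum width $\Theta(d\norm{\bu}_\infty/\eps)$.

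\begin{remark}
The proof of Theorem~\ref{thm:lower} uses only the first layer. The bound therefore persists if that layer is followed by an arbitrary full-precision network. It also holds, with an extra factor $\eta$, for real first-layer weights with $\norm{\bw_j}_1\ge\eta d\norm{\bw_j}_\infty$. Indeed, after scaling to $\norm{\bw_j}_1=d$, the variance of $\bw_j^\top\bv$ is at most $(t/\eta)^2$, and Step~2 applies at the scale $t/\eta$. This covers every fixed finite weight alphabet without zero.
\end{remark}

\section{Sharp Width for UA of Lipschitz Functions}
\label{sec:lip}

We now turn to scalar Lipschitz functions, the class considered in~\cite{yayla}. Let $\mathcal F_{k,d}$ consist of the $1$-Lipschitz functions $f:[-1,1]^d\to\Rbb$ that depend only on $x_1,\dots,x_k$.

\begin{theorem}\label{thm:lip}
For all $1\le k\le d$ and $0<\eps\le c\sqrt k$,
\[
\frac{cd\sqrt k}{\eps}\le\max_{f\in\mathcal F_{k,d}}\omega(f,\eps)\le\frac{Cd\sqrt k}{\eps}.
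\]
\end{theorem}

\begin{proof}
\textbf{Upper bound:} The projection onto the first $k$ coordinates satisfies \eqref{eq:block} with $n=k$. Apply Lemma~\ref{lem:block} with $t=\eps/2$, and then Lemma~\ref{lem:deep} with one output and $\Delta=2\sqrt k$.

\textbf{Lower bound:} If $k$ is below an absolute constant, Theorem~\ref{thm:lower} for $f(\bx)=x_1$ suffices. So we may assume that $n=\lfloor k/2\rfloor\ge128C_1$. We use
\[
f(\bx)=\sqrt{x_1^2+\dots+x_n^2}.
\]
Consider a network with error at most $\eps$ and $m$ neurons in its first layer. Apply Theorem~\ref{thm:plank} in the last $d-n\ge d/2$ coordinates, with $\rho=1$ and with $x_1,\dots,x_n$ fixed to zero. Let $i$ be maximal with $128C_14^i\le n$, so that $2^i\ge c\sqrt k$. Put $t=\min\{\sqrt n,(d-n)2^i/m_i\}$. We obtain an input $\bz$ with $f(\bz)=0$ and $\sum_j\varphi(s_j(\bz)/t)\le n/128$.

The set $J=\{j:|s_j(\bz)|\le t\}$ has at most $n/2$ elements, since $\varphi(1)=1/64$. Let $V$ be the space of vectors that are supported on the first $n$ coordinates and orthogonal to all $\bw_j$ with $j\in J$. Then $\dim V\ge n/2$. Let $\bv$ be $t/\sqrt n$ times a standard Gaussian vector in $V$.

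Each $v_l$ has variance at most $1$, so $\Pr[|v_l|<1]\ge\frac12$. Each $\bw_j^\top\bv$ has variance at most $t^2$. For $j\notin J$ and $u=|s_j(\bz)|/t>1$, this gives
\[
\Pr\big[|\bw_j^\top\bv|<|s_j(\bz)|\big]\ge1-e^{-u^2/2}\ge e^{-C\varphi(u)} .
\]
By (F4), these events for $l\le n$ and $j\notin J$ hold together with probability at least $e^{-Cn}$. When they do, $\bz+\bv$ lies in $[-1,1]^d$ and in the cell of $\bz$. On the other hand, the Chernoff bound for the $\chi^2$-distribution gives $\Pr[\norm{\bv}\le\delta t]\le(2e\delta^2)^{n/4}$ for small $\delta$. For a suitable absolute constant $\delta$, this is less than $e^{-Cn}$.

Hence the cell of $\bz$ contains an input with $f>\delta t$, which forces $\delta t<2\eps$. The assumption $\eps\le c\sqrt k$ excludes $t=\sqrt n$. Therefore
\[
4m\ge m_i>\frac{\delta(d-n)2^i}{2\eps}\ge\frac{cd\sqrt k}\eps.\qedhere
\]
\end{proof}

\begin{remark}
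If zero weights are allowed, one can place a ladder with range $1$ and step $\eps/(2\sqrt k)$ on each relevant coordinate. The construction of Lemma~\ref{lem:deep} then has width $O(k^{3/2}/\eps)$, independently of $d$. So FC-BNNs must be wider than ternary networks by a factor $\Omega(d/k)$.
\end{remark}

\section{Arbitrary Depth, FC-BNN, Quantized Inputs}
\label{sec:digital}

Let $X=\{0,\dots,q-1\}^d$. Up to rescaling, $q=2$ is the case of binary inputs. We call a first layer \emph{shift-proof} if it is injective on $X+\by$ for every $\by\in[0,1]^d$. Such a layer loses no information, whatever fixed offset is added to the inputs.

\begin{theorem}\label{thm:digital}
Let $d,q\ge2$.
\begin{itemize}
\item[(a)] The smallest shift-proof first layer has $\Theta(qd\log^{3/2}d)$ neurons.
\item[(b)] The least width at which FC-BNNs compute every map $X\to X$ exactly lies between $qd/e$ and $Cqd\log^{3/2}d$.
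\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1:} The upper bounds.
After a translation, it suffices to separate all distinct $\bx,\by\in[-q/2,q/2]^d$ with $\bv=\bx-\by\in\Zbb^d$. A rescaled copy of the layer from Lemma~\ref{lem:block}, with $\bR=\bI$, $n=d$ and $t=\sqrt d/q$, has $O(qd)$ neurons and separates all pairs with $\norm{\bv}^2>d$.

For each power of two $n\le d$, we now treat the pairs with $n\le\norm{\bv}^2<2n$. As $\norm{\bv}_1\le\norm{\bv}^2$, there are at most $2^{2n}\binom{d+2n}{2n}\le(3ed/n)^{2n}$ such differences. Let $\bW$ be a uniformly random sign matrix with $K=\lceil Ln\log(ed/n)\rceil=O(d)$ rows, where $L$ is a large absolute constant.

For a fixed $\bv$, each row $\bw$ satisfies $|\bw^\top\bv|\ge\sqrt n/2$ with probability at least $3/16$, by the Paley--Zygmund inequality. By Hoeffding's inequality, fewer than $K/8$ rows do so with probability at most $e^{-K/128}$. A union bound and (F2) give a matrix $\bW$ with $\norm{\bW}\le C\sqrt d$ that has at least $K/8$ such rows for every difference $\bv$.

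Give each row a ladder with step $\sqrt n/3$ and range $\rho=L'qd/\sqrt K$. Since $\norm{\bW\bx},\norm{\bW\by}\le Cqd$, fewer than $K/8$ rows are out of range at $\bx$ or $\by$ if the constant $L'$ is large. By \eqref{eq:ladder}, some ladder separates the pair. The number of neurons for this value of $n$ is at most
\[
6K\rho/\sqrt n\le Cqd\sqrt{\log(ed/n)} .
\]
Summing over $n$ proves the upper bound in (a). Lemma~\ref{lem:deep} with $p=d\lceil\log_2q\rceil$ result bits gives the upper bound in (b).

\textbf{Step 2:} The lower bound in (b).
To compute the identity, a first layer with $m$ neurons needs at least $q^d$ cells. This forces $m\ge d$. Since $m$ halfspaces in $\Rbb^d$ define at most $\sum_{l\le d}\binom ml\le(em/d)^d$ cells, we get $m\ge qd/e$.

\textbf{Step 3:} The lower bound in (a).
By Step~2, we may assume that $d$ is large. Apply Theorem~\ref{thm:plank} to a shift-proof layer with $Q=[\frac12,q-1]^d$, so that $\rho\ge q/8$. Fix $i$ with $d^{1/4}\le4^i\le d^{1/2}$, and put
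\[
t^2=\frac{3C_24^i}{\log d}\in[1,\sqrt d],\qquad p=\frac{t^2}d\le\frac12 .
\]
Suppose that $t\le\rho d2^i/m_i$, and let $\bz\in Q$ be the point from the theorem. Let $\bs\xi\in\{0,1\}^d$ have independent entries of mean $p$, and put $\bv=\bs\xi-p\bs1$. Bernstein's inequality and $t\ge1$ give $\Pr[|\bw_j^\top\bv|\ge ut]\le2e^{-3u/8}$ for $u\ge1$. Thus Lemma~\ref{lem:entropy} yields $\mathsf H(\bo(\bz+\bv))\le C_24^i$.

Since $\bz-p\bs1\in[0,q-1]^d$, all values of $\bz+\bv$ lie in a single set $X+\by$ with $\by\in[0,1]^d$. The layer is injective there, so
\[
\mathsf H(\bo(\bz+\bv))=\mathsf H(\bs\xi)\ge t^2\log(d/t^2)\ge\tfrac32C_24^i ,
\]
a contradiction. Hence $m_i>\rho d2^i/t\ge cqd\sqrt{\log d}$. There are at least $c\log d$ admissible indices $i$, and their budgets sum to at most $4m$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Depth cannot make up for the missing zero weight in the first layer of an FC-BNN. For Lipschitz functions of $k$ out of $d$ real inputs, the minimum width is $\Theta(d\sqrt k/\eps)$. For a given linear layer, it is governed by the Kolmogorov widths of the columns. For quantized inputs, it is nearly linear in $d$.

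Two logarithmic gaps remain. One is the factor $\sqrt{\log2r}$ in Corollary~\ref{cor:linear}, which appears when many scales contribute comparably. The other is the factor $\log^{3/2}d$ in Theorem~\ref{thm:digital}(b). By part (a), a smaller first layer would have to exploit the exact position of the grid relative to its thresholds. Finally, our first layers are obtained by the probabilistic method, and Lemma~\ref{lem:deep} uses exponential depth. We do not know whether linear layers can be approximated at the same width by explicit networks of small depth.

\end{document}
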